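# Optimal Stochastic Linear Coupling in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Paul-Dubois-Taine et al. [2019] showed that linear coupling has error $4\rho^2L\Theta/(T+1)^2$ under a Euclidean strong growth condition, and asked what happens in other norms. We give a method with error $O(\kappa\rho^2L\Theta/T^2)$ in every norm, where $\kappa$ is the squared type-2 constant of the dual norm. A matching lower bound shows that the factor $\kappa$ cannot be improved in general. We also determine the minimax rates for the spectral norm on wide matrices and for high-dimensional $\ell_p$ spaces with $2\le p<\infty$. In the Euclidean case we lower the constant for every $\rho$ and $T$.

## 1 Introduction

Models that interpolate their training data produce stochastic gradients whose noise vanishes at a solution. The *strong growth condition* (SGC) quantifies this: the second moment of the stochastic gradient is at most $\rho$ times the squared norm of the true gradient. Under SGC, Nesterov's method keeps its $O(1/T^2)$ rate [Vaswani et al., 2018]. Paul-Dubois-Taine et al. [2019, Theorem 2.1] obtained this rate from the linear coupling method of Allen-Zhu and Orecchia [2014], in the form

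$$\mathbb E f(y_T)-f(x^*)\le \frac{4\rho^2L\Theta}{(T+1)^2}. \tag{1.1}$$

Here $L$ is the smoothness constant and $\Theta$ bounds the initial Bregman divergence.

With exact gradients, linear coupling works in any norm. This matters because the natural geometry of a problem is often not Euclidean. For example, matrix parameters are trained by steepest descent in the spectral norm [Carlson et al., 2015]. The proof of (1.1) is restricted to the Euclidean norm, and its authors list the extension to other norms as their first open problem.

**Main result.** We resolve this problem. In every norm, $O(T)$ oracle calls give error $O(\kappa\rho^2L\Theta/T^2)$, where $\kappa$ depends only on the norm and equals 1 in the Euclidean case. The dependence on $\kappa$, $\rho$ and $T$ is simultaneously optimal. In particular, no algorithm satisfies (1.1) in all norms, whatever constant replaces 4.

For the spectral norm on $n\times d$ matrices, with initial distance $R$ and $T\ge n\rho$, the bounds compare as follows.

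| Result | Error divided by $LR^2$, up to constants |
|---|---|
| Ilandarideva et al. [2023] | $n\rho/T$ |
| (1.1) applied in the Frobenius norm | $n^3\rho^2/T^2$ |
| Theorem 2.1 | $n^2\rho^2/T^2$ |
| Lower bound for $\rho\ge2$ and large $d$ (Theorem 2.2) | $n^2\rho^2/T^2$ |

Subsection 1.1 reviews earlier work. Section 2 gives the assumptions, the algorithm and the results. Section 3 and the appendices contain the proofs, and Section 4 describes what remains open.

### 1.1 Related Work

Schmidt and Le Roux [2013] analysed SGD under strong growth, and Vaswani et al. [2018] obtained acceleration. Later accelerated methods for multiplicative noise include those of Gupta et al. [2024] and Yu et al. [2026]. These results use the Euclidean norm. Valls et al. [2022] generalize SGC to cover constraints and variance reduction.

In general norms, the closest result we know is due to Ilandarideva et al. [2023]. They allow the variance to grow with $f(x)-f(x^*)$. Since $\|\nabla f(x)\|_*^2\le2L(f(x)-f(x^*))$, their result applies under SGC, where it gives the unaccelerated rate $O(\rho L\Theta/T)$.

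Our algorithm uses several known devices. Controlling sample means through type is classical [Ledoux and Talagrand, 1991]. Triggering an expensive operation by a coin flip comes from loopless variance reduction [Kovalev et al., 2020]. The iterations without a gradient step are those of the quasi-monotone method [Nesterov and Shikhman, 2015] and of anytime online-to-batch conversion [Cutkosky, 2019]. Our Euclidean refinement adapts the analysis of the optimized gradient method [Kim and Fessler, 2016, Park et al., 2023].

Our lower bounds start from the smoothed maxima of Guzmán and Nemirovski [2015], randomized as in Diakonikolas and Guzmán [2020]. Sums of independent hard functions appear in Woodworth and Srebro [2016], and oracles that withhold information at random appear in Arjevani et al. [2023]. What we add is an oracle that uses the geometry of the dual norm to reveal only one summand per call while satisfying SGC everywhere.

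## 2 Algorithm and Results

### 2.1 Preliminaries

**Notation and standard assumptions.** Let $X$ be a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. The function $f:X\to\mathbb R$ is convex and differentiable, has a minimizer $x^*$, and is $L$-smooth:
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2 .$$
We write $f^*=f(x^*)$. The exponent conjugate to $p$ is always denoted by $q$.

**Bregman divergence.** For a differentiable regularizer $w$, let $D_w(y,x)=w(y)-w(x)-\langle\nabla w(x),y-x\rangle$. Unless stated otherwise, $D_w(y,x)\ge\frac12\|y-x\|^2$ and $D_w(x^*,x_0)\le\Theta$.

**Noisy gradient oracle and strong growth.** A call at $x$ uses fresh independent randomness and returns a vector $g$ with
$$\mathbb E g=\nabla f(x),\qquad \mathbb E\|g\|_*^2\le\rho\|\nabla f(x)\|_*^2+\sigma^2, \tag{2.1}$$
where $\rho\ge1$. SGC is the case $\sigma=0$.

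**The type constant.** Let $\kappa=\kappa(X)\ge1$ be the least number such that
$$\mathbb E\Big\|\sum_i\varepsilon_iu_i\Big\|_*^2\le\kappa\sum_i\|u_i\|_*^2 \tag{2.2}$$
for all finite families $(u_i)$, where the $\varepsilon_i$ are independent uniform signs. The standard values for $X=\ell_p^d$ are $\kappa\asymp\min\{1/(p-1),\log 2d\}$ if $1\le p\le2$, and $\kappa=d^{1-2/p}$ if $p\ge2$.

For the spectral norm on $n\times d$ matrices with $d\ge n$, the dual norm is the nuclear norm and $\kappa=n$. Indeed, $\|\cdot\|_F\le\|\cdot\|_*\le\sqrt n\|\cdot\|_F$ gives $\kappa\le n$, and the diagonal matrix units give equality.

**Minimax risk.** Fix $L$, $R$ and $\rho$. Let $\mathrm{Risk}_T(X)$ be the infimum, over randomized algorithms making at most $T$ calls, of the worst-case value of $\mathbb Ef(\hat x)-f^*$. The worst case is over all $f$ as above with $\|x^*-x_0\|\le R$ and all oracles satisfying SGC.

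### 2.2 Lazy Stochastic Linear Coupling

Algorithm 1 takes a single-sample mirror step in every iteration. It takes a gradient step only rarely, and then uses a large batch.

> **Algorithm 1** Lazy Stochastic Linear Coupling
>
> **Input:** initial point $x_0$, step sizes $\alpha,\eta>0$, batch size $b$, number of iterations $T$.
>
> Draw independent coins $\chi_1,\dots,\chi_T\sim\mathrm{Bernoulli}(1/b)$. Redraw the whole sequence until $\sum_k\chi_k\le2T/b$.
>
> Set $y_0=z_0=x_0$. For $k=1,\dots,T$:
>
> 1. Set $x_k=\frac{k-1}{k+1}y_{k-1}+\frac2{k+1}z_{k-1}$.
> 2. Draw one sample $g_k$ at $x_k$ and set $z_k=\arg\min_z\{\alpha k\langle g_k,z\rangle+D_w(z,z_{k-1})\}$.
> 3. If $\chi_k=0$, set $y_k=x_k$. Otherwise let $\bar g_k$ be the mean of $b$ fresh samples at $x_k$, and take $y_k\in\arg\min_y\{\langle\bar g_k,y\rangle+\frac1{2\eta}\|y-x_k\|^2\}$.
>
> **Return** $y_T$.

Every run makes at most $3T$ oracle calls.

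**Theorem 2.1.** In any norm, assume (2.1) and run Algorithm 1 with
$$b=\lceil80\kappa\rho\rceil,\qquad \alpha=\min\Big\{\frac1{16b\rho L},\frac{\sqrt\Theta}{\sigma T^{3/2}}\Big\},\qquad\eta=16b\rho\alpha,$$
where the second entry of the minimum is omitted if $\sigma=0$. Then
$$\mathbb Ef(y_T)-f^*\le\frac{5184\,\kappa\rho^2L\Theta}{T^2}+8\sigma\sqrt{\frac\Theta T}.$$

The additive term is the usual one for stochastic mirror descent and does not involve $\kappa$. The next theorem shows that the first term is sharp.

**Theorem 2.2.** The following hold with absolute implied constants.

(a) Let $n,T\ge1$ and $\rho\ge2$. Let $X$ be the space of $n\times d$ matrices with the spectral norm. For all sufficiently large $d$,
$$\mathrm{Risk}_T(X)\asymp LR^2\min\{1,(n\rho/T)^2\}.$$

(b) Let $X$ be any finite-dimensional normed space, and let $\ell_2^M(X)$ be $X^M$ with the norm $(\sum_i\|x_i\|^2)^{1/2}$. There is $\rho_0(X)$ such that, for all $\rho\ge\rho_0(X)$ and $T\ge1$, some $M$ satisfies
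$$\mathrm{Risk}_T(\ell_2^M(X))\gtrsim LR^2\min\{1,(\kappa(X)\rho/T)^2\}.$$

In (a), the regularizer $w=\frac12\|\cdot\|_F^2$ gives $\Theta=nR^2/2$. The risk is therefore of order $\kappa\rho^2L\Theta/T^2$ for every integer $\kappa=n$, every $\rho\ge2$ and every $T\ge\kappa\rho$.

Part (b) shows that this behaviour is not special to matrices. Suppose $X$ has a regularizer with $D_w(x,0)\le\Omega\|x\|^2$. Summing over components shows that $\ell_2^M(X)$ has the same $\kappa$ and $\Omega$. So (b) matches Theorem 2.1 whenever $\Omega=O(\kappa)$, as is the case for the usual regularizers on $\ell_p^d$, $1\le p\le\infty$.

For $p>2$, the constant $\kappa(\ell_p^d)$ grows with $d$. A dimension-free rate still exists, with a different power of $\rho$.

**Theorem 2.3.** Let $2\le p<\infty$, $\rho\ge2$ and $T\ge1$. For all sufficiently large $d$,
$$\mathrm{Risk}_T(\ell_p^d)\asymp_p LR^2\min\Big\{1,\Big(\frac{\rho^{p/2}}T\Big)^{1+2/p}\Big\}.$$
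The upper bound holds for every $d$.

At $p=2$, this confirms that only the constant in (1.1) can be improved under its original hypotheses. We also improve that constant.

**Proposition 2.4.** Let the norm be Euclidean and let $\sigma=0$. Stochastic linear coupling with one sample per iteration and the weights of Appendix C satisfies, for every $T\ge1$,
$$\mathbb Ef(y_T)-f^*\le\frac{2\big(1+\sqrt{1-1/\rho}\big)\rho^2L\Theta}{T(T+3)}<\frac{4\rho^2L\Theta}{(T+1)^2}.$$

### 2.3 Main idea of the analysis

Linear coupling pays for the regret of mirror descent with the progress of gradient descent. In a general norm, the gradient step is nonlinear in the gradient, so an unbiased sample need not give a descent direction. A batch of $b\asymp\kappa\rho$ samples restores descent. However, using such a batch in every iteration leaves only $T/b$ iterations, and the usual analysis then gives $\kappa^2\rho^2L\Theta/T^2$.

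The mirror step needs no batch, and the coupling needs descent only in expectation. Taking the batch step with probability $1/b$ costs one sample on average and gives expected progress of order $\|\nabla f\|_*^2/(bL)$. Balancing this against the second moment $\rho\|\nabla f\|_*^2$ in the mirror step gives the factor $b\rho$ in place of $b^2$.

For the lower bound, we place independent hard problems in the $n$ rows of a matrix. The nuclear norm adds the lengths of orthogonal rows, so an oracle can return one rescaled row without increasing the dual norm. It can also answer with probability only about $1/\rho$. One step of progress in every row then costs about $n\rho$ calls.

## 3 Analysis

Put $a_k=\alpha k$, $A_k=\alpha k(k+1)/2$ and
$$\Phi_k=A_k(f(y_k)-f^*)+D_w(x^*,z_k).$$

We analyse the algorithm with independent coins, that is, without redrawing. This loses at most a factor of 2. Indeed, redrawing conditions on an event of probability at least $1/2$, by Markov's inequality, and $f(y_T)-f^*$ is nonnegative. We write $\mathbb E_k$ for expectation conditional on the coins and samples of iterations $1,\dots,k-1$.

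The mean $\bar g$ of $b$ samples at a point $x$ will be required to satisfy
$$\mathbb E\|\bar g-\nabla f(x)\|_*^2\le\tfrac1{20}\big(\|\nabla f(x)\|_*^2+\sigma^2/\rho\big). \tag{3.1}$$
Symmetrization with an independent copy of the samples $g^1,\dots,g^b$ gives
$$\mathbb E\|\bar g-\nabla f(x)\|_*^2\le\frac4{b^2}\,\mathbb E\Big\|\sum_{i=1}^b\varepsilon_ig^i\Big\|_*^2. \tag{3.2}$$
By (2.1) and (2.2), condition (3.1) holds whenever $b\ge80\kappa\rho$.

**Lemma 3.1 (Descent lemma).** Assume (3.1) and $\eta\le1/L$. If $y$ minimizes $\langle\bar g,y\rangle+\|y-x\|^2/(2\eta)$, then
$$\mathbb Ef(y)\le f(x)-\frac\eta{16}\big(\|\nabla f(x)\|_*^2-\sigma^2/\rho\big).$$

*Proof.* Let $G=\|\bar g\|_*$ and $e=\|\bar g-\nabla f(x)\|_*$. The minimizer satisfies $\|y-x\|=\eta G$ and $\langle\bar g,y-x\rangle=-\eta G^2$. By smoothness,
$$f(y)-f(x)\le\eta\big(-G^2+eG+\tfrac12G^2\big)\le\eta\big(-\tfrac14G^2+e^2\big).$$
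Since $G^2\ge\frac12\|\nabla f(x)\|_*^2-e^2$, the right side is at most $\eta(-\frac18\|\nabla f(x)\|_*^2+\frac54e^2)$. Take expectations and use (3.1). □

We state the standard mirror descent inequality for uniformly convex regularizers. Theorem 2.1 uses only $p=2$.

**Lemma 3.2 (Mirror descent guarantee).** Suppose $D_w(y,x)\ge\|y-x\|^p/p$ for all $x,y$, where $p\ge2$. If $a>0$ and $z^+$ minimizes $a\langle g,\cdot\rangle+D_w(\cdot,z)$, then for every $u$,
$$a\langle g,z-u\rangle\le\frac{a^q}q\|g\|_*^q+D_w(u,z)-D_w(u,z^+).$$

*Proof.* Optimality gives $ag=\nabla w(z)-\nabla w(z^+)$, and hence
$$a\langle g,z^+-u\rangle=D_w(u,z)-D_w(u,z^+)-D_w(z^+,z).$$
Add Young's inequality $a\langle g,z-z^+\rangle\le a^q\|g\|_*^q/q+\|z-z^+\|^p/p$. □

The next lemma combines the two guarantees. Its proof is in Appendix A.

**Lemma 3.3 (Coupling lemma).** Under the hypotheses of Lemmas 3.1 and 3.2,
$$\mathbb E_k\Phi_k\le\Phi_{k-1}+\frac{a_k^q}q\,\mathbb E_k\|g_k\|_*^q-\frac{\eta A_k}{16b}\big(\|\nabla f(x_k)\|_*^2-\sigma^2/\rho\big).$$

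*Proof of Theorem 2.1.* The parameters satisfy (3.1), $\eta\le1/L$, $\eta/(16b)=\alpha\rho$ and $a_k^2/2\le\alpha A_k$. In Lemma 3.3 with $p=q=2$, the gradient terms therefore cancel:
$$\mathbb E_k\Phi_k-\Phi_{k-1}\le\alpha A_k\big(\rho\|\nabla f(x_k)\|_*^2+\sigma^2\big)-\alpha A_k\big(\rho\|\nabla f(x_k)\|_*^2-\sigma^2\big)=2\alpha A_k\sigma^2.$$
Sum over $k$, use $\Phi_0\le\Theta$, and divide by $A_T\ge\alpha T^2/2$. This gives
$$\mathbb Ef(y_T)-f^*\le\frac{2\Theta}{\alpha T^2}+2\alpha T\sigma^2\le\frac{32b\rho L\Theta}{T^2}+4\sigma\sqrt{\frac\Theta T}.$$
Finally, use $b\le81\kappa\rho$ and multiply by 2 to account for redrawing. □

All our lower bounds follow from one lemma, proved in Appendix B.

**Lemma 3.4 (Direct sum lemma).** Let $2\le p<\infty$, $T\ge1$ and $c_1,\dots,c_n>0$. Put $S=\sum_jc_j^2$, and let $\rho\ge2/\min_jc_j^2$. There is an integer $N$, depending only on these data, with the following property.

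Suppose a normed space $Y$ admits linear maps $B_1,\dots,B_n:Y\to\ell_p^N$ whose adjoints satisfy $\|B_j^*g\|_*\le\|g\|_q$ and
$$\sum_jc_j\|g_j\|_q\le\Big\|\sum_jB_j^*g_j\Big\|_*\le\Big(\Lambda\sum_j\|g_j\|_q^2\Big)^{1/2} \tag{3.3}$$
for all $g,g_1,\dots,g_n\in\mathbb R^N$. Then
$$\mathrm{Risk}_T(Y)\ge\frac{LR^2}{704(p-1)}\cdot\frac S\Lambda\cdot\Big\lceil\frac{16T}{\rho S}\Big\rceil^{-1-2/p}.$$

*Proof of Theorem 2.2(a).* Returning $x_0$ gives error at most $LR^2/2$. For $T\ge3$, we may instead apply Theorem 2.1 with $\lfloor T/3\rfloor$ iterations, $\kappa=n$ and $\Theta=nR^2/2$. The better of the two gives the upper bound.

For the lower bound, take $p=2$ and $d\ge nN$, and choose $n$ disjoint groups of $N$ columns. Let $B_j$ extract the entries of row $j$ in group $j$. The matrix $\sum_jB_j^*g_j$ has orthogonal rows, so its nuclear norm is $\sum_j\|g_j\|_2$. Lemma 3.4 applies with $c_j=1$ and $S=\Lambda=n$. □

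*Proof of Theorem 2.2(b).* Write $\kappa=\kappa(X)$. Choose nonzero dual vectors $u_j$ with
$$\sum_j\|u_j\|_*^2=1,\qquad\mathbb E\Big\|\sum_j\varepsilon_ju_j\Big\|_*^2\ge\kappa/2.$$
By duality, there is an $X$-valued function $x(\varepsilon)$ with $\mathbb E\|x(\varepsilon)\|^2=1$ such that the numbers $\beta_j=\mathbb E[\varepsilon_j\langle u_j,x(\varepsilon)\rangle]$ sum to at least $\sqrt{\kappa/2}$. Pairing with $x(\varepsilon)$ shows that, for all real $t_j$,
$$\Big(\mathbb E\Big\|\sum_j\varepsilon_jt_ju_j\Big\|_*^2\Big)^{1/2}\ge\sum_jt_j\beta_j. \tag{3.4}$$
Keep only the indices with $\beta_j>0$, label them $1,\dots,n$, and put $c_j=\beta_j/(2\|u_j\|_*)$. By Cauchy–Schwarz, $S\ge\frac14(\sum_j\beta_j)^2\ge\kappa/8$. Set $\rho_0(X)=2/\min_jc_j^2$, and take $N$ from Lemma 3.4 with $p=2$.

Let $\omega=(\omega_1,\dots,\omega_n)$ be uniform on $(\{\pm1\}^N)^n$. Let $Y$ be the space of $X$-valued functions of $\omega$, with norm $(\mathbb E\|\cdot\|^2)^{1/2}$. It is isometric to $\ell_2^M(X)$ with $M=2^{nN}$. Its dual consists of the $X^*$-valued functions, with pairing $\mathbb E\langle\cdot,\cdot\rangle$ and norm $(\mathbb E\|\cdot\|_*^2)^{1/2}$. Define $B_j$ through its adjoint:
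$$(B_j^*g)(\omega)=\langle g,\omega_j\rangle\,u_j/\|u_j\|_*.$$
Then $\|B_j^*g\|_*=\|g\|_2$, and (2.2) gives the upper inequality in (3.3) with $\Lambda=\kappa$.

For the lower inequality, note that the variables $Z_j=\langle g_j,\omega_j\rangle$ are independent and symmetric. They therefore have the same joint law as $(\varepsilon_j|Z_j|)$ with independent signs. Khintchine's inequality gives $\mathbb E|Z_j|\ge\|g_j\|_2/2$. Jensen's inequality over the $|Z_j|$, followed by (3.4), yields
$$\Big\|\sum_jB_j^*g_j\Big\|_*\ge\sum_j\frac{\beta_j\,\mathbb E|Z_j|}{\|u_j\|_*}\ge\sum_jc_j\|g_j\|_2 .$$
Lemma 3.4 and $S\ge\kappa/8$ finish the proof. □

*Proof of Theorem 2.3.* For the lower bound, let $n=\lfloor(\rho/2)^{p/2}\rfloor$, and let the $B_j$ extract disjoint groups of $N$ coordinates. Hölder's inequality gives (3.3) with $c_j=n^{-1/p}$ and $\Lambda=S=n^{1-2/p}$. We have $\rho\ge2n^{2/p}$ and $\rho S\ge2n\ge(\rho/2)^{p/2}$, so Lemma 3.4 gives the claim.

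For the upper bound, returning $x_0$ again gives $LR^2/2$, and the case $p=2$ is Theorem 2.1. Let $p>2$. The space $\ell_q$ has type $q$ [Ledoux and Talagrand, 1991, Chapter 9], meaning that
$$\mathbb E\Big\|\sum_{i\le b}\varepsilon_iu_i\Big\|_q^2\le C_p\Big(\sum_{i\le b}\|u_i\|_q^q\Big)^{2/q}.$$
The right side is at most $C_pb^{2/q-1}\sum_i\|u_i\|_q^2$. By (3.2), condition (3.1) holds with $b=\lceil(80C_p\rho)^{p/2}\rceil$.

Take $w(x)=2^{p-2}\|x-x_0\|_p^p/p$. Integrating the scalar inequality $(|s|^{p-2}s-|t|^{p-2}t)(s-t)\ge2^{2-p}|s-t|^p$ gives $D_w(y,x)\ge\|y-x\|_p^p/p$. Run Algorithm 1 with
$$\eta=\frac1L,\qquad\alpha=\frac\theta{32b\rho L},\qquad\text{where }\theta=(R^p/T)^{1-2/p}.$$
Put $t_k=a_k\sqrt\rho\,\|\nabla f(x_k)\|_q$. Lemma 3.3, Jensen's inequality and $A_k\ge\alpha k^2/2$ give
$$\mathbb E_k\Phi_k-\Phi_{k-1}\le t_k^q-t_k^2/\theta\le\theta^{q/(2-q)}=R^p/T.$$
The second inequality holds because $t^q-t^2/\theta$ is positive only when $t^{2-q}<\theta$. Hence $\mathbb E\Phi_T\lesssim_pR^p$, and
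$$\mathbb Ef(y_T)-f^*\lesssim_p\frac{R^p}{\alpha T^2}=\frac{32b\rho LR^2}{T^{1+2/p}}.$$
Since $b\rho\lesssim_p\rho^{1+p/2}$, this is the stated rate. Redrawing and replacing $T$ by $\lfloor T/3\rfloor$ affect only the constant. □

## 4 Future Work

**Fixed dimension.** Our lower bounds let the dimension grow with $T$. They do not determine the risk of $\ell_1^d$ or $\ell_\infty^d$ as a joint function of $d$ and $T$. For $\ell_1^d$, Theorem 2.1 gives $O(\rho^2LR^2\log^2(2d)/T^2)$, and we do not know whether both logarithms are needed when $T\gg\rho\log d$.

**Reusing samples.** Our oracle draws fresh randomness at every call. The lower bounds do not cover methods that evaluate the same smooth convex loss at several points.

**Constants.** We have not optimized the constant in Theorem 2.1, and we do not claim that the one in Proposition 2.4 is sharp.

## A Proof of Lemma 3.3

Step 1 of the algorithm says that $A_kx_k=A_{k-1}y_{k-1}+a_kz_{k-1}$. By convexity,
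$$A_kf(x_k)-A_{k-1}f(y_{k-1})-a_kf^*\le\langle\nabla f(x_k),A_kx_k-A_{k-1}y_{k-1}-a_kx^*\rangle=a_k\mathbb E_k\langle g_k,z_{k-1}-x^*\rangle.$$
By Lemma 3.2, the right side is at most
$$\frac{a_k^q}q\mathbb E_k\|g_k\|_*^q+D_w(x^*,z_{k-1})-\mathbb E_kD_w(x^*,z_k).$$
The coin $\chi_k$ is independent of the past, so Lemma 3.1 gives
$$\mathbb E_kf(y_k)\le f(x_k)-\frac\eta{16b}\big(\|\nabla f(x_k)\|_*^2-\sigma^2/\rho\big).$$
Multiply this inequality by $A_k$ and add it to the previous bound. □

## B Proof of Lemma 3.4

Assume $x_0=0$. Put
$$m=\lceil16T/(\rho S)\rceil,\qquad\gamma=m^{-1/p},\qquad\delta=\gamma/(22m),\qquad N=ms,$$
where the integer $s$ is chosen in Step 4.

**Step 1: one block.** Split the $N$ coordinates into $m$ groups of size $s$. Let $v_i$ have independent uniform entries $\pm s^{-1/q}$ on group $i$ and zeros elsewhere, so that $\|v_i\|_q=1$. For $1\le l\le m$, define
$$\varphi^l(\xi)=\max\Big\{2\|\xi\|_p-3,\ \max_{i\le l}\big(\langle v_i,\xi\rangle-8i\delta\big)\Big\},\qquad h^l(\xi)=\min_\zeta\Big\{\varphi^l(\zeta)+\frac{\|\xi-\zeta\|_p^2}{2\delta}\Big\}.$$
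Write $\varphi=\varphi^m$ and $h=h^m$.

The function $\frac12\|\cdot\|_p^2$ is strictly convex and $(p-1)$-smooth in $\ell_p$. Hence the minimizing $\zeta$ is unique, and $h^l$ is convex and $(p-1)/\delta$-smooth. The gradient $\nabla h^l(\xi)$ is the gradient of $\|\cdot\|_p^2/(2\delta)$ at $\xi-\zeta$. It has dual norm $\|\xi-\zeta\|_p/\delta$ and belongs to $\partial\varphi^l(\zeta)$. Since $\varphi^l$ is 2-Lipschitz,
$$\|\nabla h^l\|_q\le2,\qquad\|\xi-\zeta\|_p\le2\delta,\qquad\varphi^l-2\delta\le h^l\le\varphi^l.$$

The unit vector $-N^{-1/p}\operatorname{sign}(\sum_iv_i)$ has inner product $-\gamma$ with every $v_i$. Thus $\min h=\min\varphi\le-\gamma$. A minimizer of $\varphi$ also minimizes $h$, and it has norm at most 2.

For $0\le l<m$, call $\xi$ *$l$-blind* if $\|\xi\|_p\ge4$, or if $|\langle v_i,\xi\rangle|\le\delta$ for all $i>l$. We claim that every $l$-blind point satisfies
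$$\nabla h(\xi)=\nabla h^{l+1}(\xi),\qquad h(\xi)-\min h\ge\gamma/2,\qquad\|\nabla h(\xi)\|_q\ge\gamma/12. \tag{B.1}$$

For the first statement, it suffices to show that $\varphi=\varphi^{l+1}$ on the ball of radius $2\delta$ around $\xi$, because this ball contains both minimizers $\zeta$. If $\|\xi\|_p\ge4$, the norm term dominates all the linear terms on the ball. Otherwise, term $l+1$ is at least $-3\delta-8(l+1)\delta$ there, while every later term is at most $3\delta-8(l+2)\delta$, which is smaller.

For the second statement, if $\|\xi\|_p<4$, term $m$ gives $h(\xi)\ge-(8m+3)\delta\ge-\gamma/2$. If $\|\xi\|_p\ge4$, then $h(\xi)\ge2\|\xi\|_p-4\ge\|\xi\|_p$.

The third statement follows in both cases from convexity, which gives $\|\nabla h(\xi)\|_q\ge(h(\xi)-\min h)/(\|\xi\|_p+2)$.

Finally, fix $\xi$ with $\|\xi\|_p<4$. Then $\langle v_i,\xi\rangle$ is a sum of independent signs whose squared coefficients total at most $16s^{-2/q}s^{1-2/p}=16/s$. Hoeffding's inequality gives
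$$\Pr(|\langle v_i,\xi\rangle|>\delta)\le2e^{-s\delta^2/32}. \tag{B.2}$$

**Step 2: the objective.** Take independent copies $h_1,\dots,h_n$ of $h$, built from vectors $v_{j,i}$. Put $r_j=c_jR/2$, $\xi_j(x)=B_jx/r_j$ and
$$f(x)=\frac{L\delta}{\Lambda(p-1)}\sum_jr_j^2\,h_j(\xi_j(x)).$$
By duality, the upper inequality in (3.3) gives $\sum_j\|B_jx\|_p^2\le\Lambda\|x\|^2$. So $f$ is convex and $L$-smooth.

Let $\xi_j^*$ minimize $h_j$, with $\|\xi_j^*\|_p\le2$. By the lower inequality in (3.3), the linear functional
$$\sum_jB_j^*g_j\mapsto\sum_jr_j\langle g_j,\xi_j^*\rangle$$
is well defined and has norm at most $R$. By Hahn–Banach, it is represented by a point $x^*$ with $\|x^*\|\le R$. This point satisfies $\xi_j(x^*)=\xi_j^*$ for all $j$, so it minimizes every summand of $f$.

**Step 3: the oracle.** At a point $x$, let $d_j=\nabla h_j(\xi_j(x))$. Then
$$\nabla f(x)=\lambda\sum_jc_jB_j^*d_j,\qquad\text{where }\lambda=\frac{LR\delta}{2\Lambda(p-1)}.$$
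Let $\mu_j$ be $\|d_j\|_q$ rounded up to an integer power of 2, with $\mu_j=0$ if $d_j=0$. If all the $\mu_j$ vanish, the oracle returns 0. Otherwise, put
$$\pi_j=\frac{2\mu_j}{\rho\sum_lc_l^2\mu_l},\qquad\text{so that}\qquad\sum_jc_j^2\pi_j=\frac2\rho. \tag{B.3}$$
The assumption on $\rho$ gives $\sum_j\pi_j\le1$. With probability $\pi_j$, the oracle *selects* block $j$ and returns $\lambda c_jB_j^*d_j/\pi_j$. With the remaining probability it returns 0.

This oracle is unbiased. Since $\|d_j\|_q\le\mu_j\le2\|d_j\|_q$, its second moment is at most
$$\lambda^2\sum_{j:\,d_j\ne0}\frac{c_j^2\|d_j\|_q^2}{\pi_j}\le\rho\Big(\lambda\sum_jc_j^2\|d_j\|_q\Big)^2\le\rho\|\nabla f(x)\|_*^2,$$
where the last step uses (3.3). So SGC holds at every point.

**Step 4: each selection reveals at most one vector.** Fix the algorithm's internal randomness. We may assume that it makes exactly $T$ queries $x_1,\dots,x_T$, and we denote its output by $x_{T+1}$. Let $\nu_j(t)$ count the selections of block $j$ before round $t$. Call block $j$ *unfinished* at round $t$ if $\nu_j(t)<m$. We show that, with probability at least $3/4$,
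$$\xi_j(x_t)\text{ is }\nu_j(t)\text{-blind for all }t\le T+1\text{ and all unfinished }j. \tag{B.4}$$

The numbers $\mu_j$ can leak information about blocks that were not selected. We handle this by a union bound over their possible values. Let $H$ be the finite set of integer powers of 2 in $[\gamma/12,2]$. A *script* specifies, for each of the $T$ rounds, a selected block or no selection, together with an element of $H^n$. There are $((n+1)|H|^n)^T$ scripts, and this number does not depend on $s$.

Given a script, simulate the algorithm as follows. In round $t$, the selection is the scripted one. For an unfinished block, use the scripted value of $\mu_j$, and replace $d_j$ by the gradient of $h_j^{\nu_j(t)+1}$ if that block is selected. For a finished block, use the true $d_j$ and $\mu_j$. Compute the answer as in Step 3, returning 0 if the selected block has $\mu_j=0$.

For a fixed script, the counts $\nu_j(t)$ are deterministic. The simulated $x_t$ depends only on the vectors $v_{j,i}$ with $i\le\nu_j(t)$, so it is independent of the others. By (B.2), the probability that (B.4) fails in at least one simulation is at most
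$$((n+1)|H|^n)^T\,(T+1)\,nm\cdot2e^{-s\delta^2/32}.$$
Choose $s$ so that this is at most $1/4$.

Suppose that no simulation fails. We show by induction that the real run coincides with a simulation. Assume its selections and answers before round $t$ agree with those of some script. Then $x_t$ is the simulated point, so it is blind in every unfinished block. By (B.1), the true $\mu_j$ of each such block lies in $H$, and its true and truncated gradients agree. Overwrite round $t$ of the script with these $\mu_j$ and with the real selection. This leaves $x_1,\dots,x_t$ unchanged and extends the agreement through round $t$. Hence (B.4) holds in the real run.

**Step 5: counting selections.** By (B.3), $\mathbb E\sum_jc_j^2\nu_j(T+1)\le2T/\rho$. By Markov's inequality, this sum is at most $8T/\rho$ with probability at least $3/4$. In that case the finished blocks have total weight $\sum c_j^2\le8T/(\rho m)\le S/2$.

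With probability at least $1/2$, this event and (B.4) both hold. Then (B.1) gives
$$f(x_{T+1})-f^*\ge\frac{L\delta}{\Lambda(p-1)}\cdot\frac{R^2}4\cdot\frac S2\cdot\frac\gamma2=\frac{LR^2S}{352(p-1)\Lambda}\,m^{-1-2/p}.$$
Averaging over the algorithm's randomness and over the vectors $v_{j,i}$ shows that some fixed instance has at least half this expected error. □

## C Proof of Proposition 2.4

Put $r=\sqrt{1-1/\rho}$ and $\delta=1-r=\frac1{(1+r)\rho}$. In this appendix, the weights are
$$a_k=\frac{\delta(k+1)}{\rho L},\qquad A_k=\sum_{i=1}^ka_i=\frac{\delta k(k+3)}{2\rho L}.$$
They satisfy $\rho a_k^2/2\le\delta A_k/L$ for $k\ge1$. Start from $y_0=z_0=x_0$ and iterate
$$x_k=\frac{A_{k-1}y_{k-1}+a_kz_{k-1}}{A_k},\qquad y_k=x_k-\frac{g_k}{\rho L},\qquad z_k=\arg\min_z\{a_k\langle g_k,z\rangle+D_w(z,z_{k-1})\},$$
where $g_k$ is one sample at $x_k$. Since $\|z_k-z_{k-1}\|\le a_k\|g_k\|$, all the iterates are square integrable by induction. Write $\nabla_k=\nabla f(x_k)$, $n_k=\mathbb E\|\nabla_k\|^2$ and $\Delta_k=\mathbb Ef(x_k)-f^*$.

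We use the standard inequality for smooth convex functions,
$$f(x)-f(y)\le\langle\nabla f(x),x-y\rangle-\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2. \tag{C.1}$$
For $k\ge2$, applying it to $(x_k,x_{k-1})$ gives
$$\Delta_k-\Delta_{k-1}\le\mathbb E\langle\nabla_k,x_k-y_{k-1}\rangle+\frac1L\mathbb E\Big\langle\nabla_k,\nabla_{k-1}-\frac{g_{k-1}}\rho\Big\rangle-\frac{n_k+n_{k-1}}{2L}.$$
Unbiasedness and SGC imply $\mathbb E\|\nabla_{k-1}-g_{k-1}/\rho\|^2\le r^2n_{k-1}$. By Cauchy–Schwarz, the middle term is at most $r(n_k+n_{k-1})/(2L)$. Therefore
$$\Delta_k-\Delta_{k-1}\le\mathbb E\langle\nabla_k,x_k-y_{k-1}\rangle-\frac{\delta(n_k+n_{k-1})}{2L}. \tag{C.2}$$
Applying (C.1) to $(x_k,x^*)$ and using $\delta\le1$ gives
$$\Delta_k\le\mathbb E\langle\nabla_k,x_k-x^*\rangle-\frac{\delta n_k}{2L}. \tag{C.3}$$

Add $A_{k-1}$ times (C.2) to $a_k$ times (C.3). For $k=1$ only (C.3) is needed, since $A_0=0$. The inner products combine into $a_k\mathbb E\langle\nabla_k,z_{k-1}-x^*\rangle$. By Lemma 3.2 and SGC, this is at most
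$$\delta A_kn_k/L+\mathbb ED_w(x^*,z_{k-1})-\mathbb ED_w(x^*,z_k).$$
After rearranging, we find that
$$\Psi_k=A_k\Big(\Delta_k-\frac{\delta n_k}{2L}\Big)+\mathbb ED_w(x^*,z_k)$$
is nonincreasing, with $\Psi_0\le\Theta$.

Finally, smoothness and SGC give $\mathbb Ef(y_T)-f^*\le\Delta_T-n_T/(2\rho L)$. Since $\delta\le1/\rho$,
$$\mathbb Ef(y_T)-f^*\le\frac{\Psi_T}{A_T}\le\frac\Theta{A_T}=\frac{2(1+r)\rho^2L\Theta}{T(T+3)}.$$
The strict comparison with (1.1) follows from $r<1$ and $T(T+3)\ge(T+1)^2$. □
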